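# Sample Size Thresholds for Private Knockoffs with Unknown Gaussian Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs control the false discovery rate (FDR) whichever feature statistic is used. For $p$ Gaussian covariates with unknown covariance, conditional knockoffs keep this guarantee once the sample size $n$ exceeds $2p$. We study what happens when the knockoffs of the other records must be $\mu$-Gaussian differentially private with respect to each record, the property that lets any private filter be run on them. We assume that the covariance is well conditioned, $\mu\le1$, and $p$ is large relative to $\log n$.

When $p/\mu^2\ll n\ll p^3/\mu^2$, every such sampler with nondegenerate knockoffs has FDR close to one for some covariance and some statistic, and that statistic is itself private. We construct a sampler that controls the FDR of every statistic, up to a vanishing error, when $n\gg p^3\log n/\mu^2$. If half of the records are withheld from the filter, the threshold falls to $p^2/\mu^2$, and our bounds match up to constants. The lower bounds concern knockoff samplers rather than all private selection procedures.

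## 1 Introduction

Given a response $Y$ and covariates $X=(X_1,\dots,X_p)^T$, call feature $j$ null if $Y$ is independent of $X_j$ given the other covariates. A standard goal of variable selection is to report a set $\widehat S$ for which
$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat S\cap\mathcal H_0|}{1\vee|\widehat S|}$$
is at most $q$, where $\mathcal H_0$ is the set of nulls. The knockoff method (Barber and Candès, 2015; Candès et al., 2018) divides this task in two. A sampler creates knockoff covariates, and the analyst compares them with the originals through a statistic of their choice. Validity rests on the sampler alone. For Gaussian covariates, Huang and Janson (2020) showed that the sampler need not know the covariance $\Sigma$ if $n>2p$.

Cai, Fan and Gao (2025) made the method differentially private. When the covariate distribution is known, they generate knockoffs row by row, so that changing one record changes one row of the augmented data. A private filter then gives finite-sample FDR control. When $\Sigma$ is unknown, Section D of their supplement plugs in a private estimate of $\Sigma^{-1}$. The resulting guarantee is asymptotic and requires several conditions on the statistic. We ask whether a better sampler can restore a finite-sample guarantee for every statistic, as conditioning does without privacy.

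We show that it can, but only at a polynomial cost in the dimension. We allow every sampler that is jointly private, meaning that each record has little influence on the knockoffs of the others. For $\mu\le1$, well-conditioned $\Sigma$, nondegenerate knockoffs and $\log n\ll p$, the thresholds are as follows.

| Sampler | Sample size threshold |
|---|---|
| Not private | $n>2p$ suffices (Huang and Janson, 2020) |
| Private, all records passed to the filter | $p^3/\mu^2$, up to a factor $\log n$ |
| Private, half of the records withheld | $p^2/\mu^2$, up to constants |

For comparison, the Gaussian mechanism estimates $\Sigma$ to constant accuracy in operator norm from $O(p^{3/2}/\mu)$ records, and in Frobenius norm from $O(p^2/\mu)$ records. Producing private knockoffs for a whole sample is therefore harder than privately learning its distribution. The table also shows that withholding data from the filter helps by a factor of $p$.

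The closest lower bound is that of Barber, Candès and Samworth (2020), which treats samplers built for a misspecified distribution and involves no privacy. Work on private selection, such as Pournaderi and Xiang (2021) and Gu and Cai (2026), protects the selected set. Private sampling (Ghazi et al., 2023) asks for fresh draws, which need not be exchangeable with the input. To our knowledge, none of this work determines the sample size needed for private knockoffs. Our lower bound uses a tracing statistic in the tradition of Bun, Ullman and Vadhan (2014), as developed for covariance estimation by Kamath, Mouzakis and Singhal (2022) and Kumar et al. (2026). Here no estimator is assumed accurate, and the traceable correlation is forced by FDR control itself.

Section 2 sets up the problem, Section 3 gives the lower bounds, and Section 4 constructs the matching sampler. Section 5 discusses the scope of the results. All proofs are in the Supplement.

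### 1.1 Notation

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. A $2p\times2p$ matrix $K$ has $p\times p$ blocks $K_{ab}$, and $K_{22\cdot1}=K_{22}-K_{21}K_{11}^{-1}K_{12}$. We write $[n]=\{1,\dots,n\}$ and $\bar p=p+\log n$. The letter $C$ stands for absolute constants, and $\Phi$ is the standard normal distribution function.

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if its output laws $P,P'$ on any two datasets differing in one record satisfy $P'(E)\le\Phi(\Phi^{-1}(P(E))+\mu)$ for all events $E$ (Dong, Roth and Su, 2022). This implies $\mathrm{KL}(P\|P')\le\mu^2/2$ and is preserved by post-processing and mixing. For $\mu\le1$, pure $(\mu/2)$-differential privacy implies $\mu$-GDP.

**Fact 1** (Gopi, Lee and Liu, 2022, Theorem 4.1). *Let $F,F'$ be $a$-strongly convex on a convex set, and let $F-F'$ be $L$-Lipschitz there. Then the laws on that set with densities proportional to $e^{-F}$ and $e^{-F'}$ satisfy the GDP inequality with $\mu=L/\sqrt a$.*

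### 2.2 The Knockoff Filter

We observe $n$ i.i.d. records $(x_i,y_i)$, collected in $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y$. The law of $Y$ given $X$ is arbitrary, and
$$x_i\sim N(0,\Sigma),\qquad\Sigma\in\mathcal M:=\{\Sigma:I/2\preceq\Sigma\preceq2I\},\qquad\Omega=\Sigma^{-1}.$$
Given knockoffs $\widetilde{\mathbf X}$ with rows $\tilde x_i$, put $\mathbf U=[\mathbf X,\widetilde{\mathbf X}]$. For $J\subset[p]$, let $\mathbf X^J$ be $\mathbf X$ with the columns in $J$ replaced by their knockoffs. Let $\Pi_j$ be the permutation matrix exchanging coordinates $j$ and $p+j$.

A *knockoff statistic* is a possibly randomized function $W\in\mathbb R^p$ of $(\mathbf U,\mathbf y)$ such that replacing $\mathbf U$ by $\mathbf U\Pi_j$ has the same effect on its law as negating $W_j$. The filter selects $\widehat S=\{j:W_j\ge T^*\}$, where $T^*$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ with
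$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.$$
It selects nothing if there is no such $t$. The mirror peeling algorithm of Cai, Fan and Gao has this form, with $W$ equal to the noisy statistics on the peeled set and zero elsewhere.

**Fact 2** (Barber, Candès and Samworth, 2020, the bound under their condition (16)). *Let $\epsilon\ge0$ and let $\Lambda_j$ be random variables. Suppose that for every null $j$,*
$$\mathbb P(W_j>0,\Lambda_j\le\epsilon\mid|W_j|,W_{-j})\le e^\epsilon\,\mathbb P(W_j<0\mid|W_j|,W_{-j}).$$
*Then $\mathrm{FDR}\le qe^\epsilon+\mathbb P(\max_j\Lambda_j>\epsilon)$.*

### 2.3 Private Knockoff Samplers

We also allow $N\ge0$ held-out rows $\mathbf R\in\mathbb R^{N\times p}$, drawn independently from $N(0,\Sigma)$ and never shown to the filter. A *sampler* is a Markov kernel $(\mathbf X,\mathbf R)\mapsto\widetilde{\mathbf X}$ that does not depend on $\Sigma$.

**Definition 1.** A sampler is *jointly $\mu$-GDP* if $(\tilde x_l)_{l\ne i}$ is $\mu$-GDP with respect to changes of $x_i$ for each $i$, and $\widetilde{\mathbf X}$ is $\mu$-GDP with respect to changes of one row of $\mathbf R$.

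This is the Gaussian version of joint differential privacy (Kearns et al., 2014). It covers row-by-row generation from a private estimate, and hence the plug-in sampler of Cai, Fan and Gao.

It also makes the two-step design private. Given the other knockoff rows, a change of record $i$ affects only the row $(x_i,\tilde x_i,y_i)$. By composition, following the sampler with any $\mu'$-GDP filter is $(\mu^2+\mu'^2)^{1/2}$-GDP.

The choice $\widetilde{\mathbf X}=\mathbf X$ is private and valid but useless. We call knockoffs *nondegenerate* on the event
$$\mathcal N_\kappa=\Big\{\min_{j\le p}\|\widetilde{\mathbf X}_j-\mathbf X_j\|^2\ge\kappa n,\quad\max_{i\le n}\|\tilde x_i-x_i\|^2\le3\operatorname{tr}\Sigma\Big\}.$$
The first condition separates each column from its knockoff. The second excludes oversized rows and reflections $\tilde x_i\approx-x_i$. Ordinary Gaussian knockoffs have $\tilde x_i-x_i\sim N(0,2\operatorname{diag}(r))$. They satisfy both conditions with high probability when $\kappa\le r_j\le\Sigma_{jj}$ and $\log n\ll p\le n$.

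## 3 Limits of Private Knockoff Sampling

### 3.1 Exact Knockoffs

Without held-out data, exact exchangeability is incompatible with privacy at every sample size.

**Proposition 1.** *Let $p\ge3$, $N=0$ and $\mu<\infty$. If a jointly $\mu$-GDP sampler satisfies $\mathbf U\Pi_j\overset d=\mathbf U$ for all $j$ and all $\Sigma\in\mathcal M$, then $\widetilde{\mathbf X}=\mathbf X$ almost surely.*

Exactness forces every swap to preserve $\mathbf X^T\mathbf X$. The other rows must then compensate for the change made to row $i$, and the compensation reveals information about $x_i$.

### 3.2 A Lower Bound for FDR Control

FDR control asks for much less than exact exchangeability. Our main result shows that it fails as well over a wide range of sample sizes.

**Theorem 2.** *For all $q,\kappa,\eta\in(0,1)$ there is $c>0$ with the following property. Suppose that $0<\mu\le1$, $\log n\le cp$, and*
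$$\frac{p}{c\mu^2}\le n\le\frac{cp^3}{\mu^2},\qquad N\le c\min\Big\{\frac{p\sqrt n}{\mu},\frac{p^2}{\mu^2}\Big\}.\tag{1}$$
*For every jointly $\mu$-GDP sampler there are a covariance $\Sigma\in\mathcal M$ with $\|\Sigma-I\|\le C\sqrt{p/n}$ and a $\mu$-GDP knockoff statistic such that, when $Y$ is independent of $X$, the filter at level $q$ has*
$$\mathrm{FDR}\ge\mathbb P_\Sigma(\mathcal N_\kappa)-\eta.$$

For $N=0$ the failure extends up to $n=cp^3/\mu^2$. For $N=n$ it extends up to $n=c^2p^2/\mu^2$. The sampler need not be linear, Gaussian or independent across rows. Since the offending statistic is private, restricting the analyst to private filters does not help.

The proof compares two constraints on the change $\Delta$ in the Gram matrix caused by swapping many columns. Because the sampler does not know $\Sigma$, a swap with $\|\Delta\|_F^2\gg np$ moves the Gram matrix detectably away from its population value. Validity thus requires $\|\Delta\|_F^2\lesssim np$. Privacy prevents the rows from cancelling one another so accurately, and requires $\|\Delta\|_F^2\gtrsim p^2\min(n,p^2/\mu^2)$. The two are compatible only if $n\gtrsim p^3/\mu^2$. Held-out rows relax the first constraint by $N^2\mu^2$. Section A.2 gives the full argument.

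## 4 A Matching Private Sampler

For a positive definite $2p\times2p$ matrix $K$, let $\lambda=\lambda_{\min}(K_{11})$. Define the matrix $A(K)$ by
$$[\mathbf X,\Xi]A(K)=\Big[\mathbf X,\ \mathbf X(I-\lambda K_{11}^{-1})+(\Xi-\mathbf XK_{11}^{-1}K_{12})K_{22\cdot1}^{-1/2}(2\lambda I-\lambda^2K_{11}^{-1})^{1/2}\Big].\tag{2}$$
Block multiplication gives
$$A(K)^TKA(K)=\Gamma(K_{11}):=\begin{pmatrix}K_{11}&K_{11}-\lambda I\\K_{11}-\lambda I&K_{11}\end{pmatrix},\tag{3}$$
and this matrix is invariant under every swap.

Let $\Xi$ be standard Gaussian. Taking $K=\Sigma^+:=\operatorname{diag}(\Sigma,I)$ in (2) yields the oracle Gaussian knockoffs $\widetilde{\mathbf X}^*$. Taking $K$ to be the sample Gram matrix of $[\mathbf X,\Xi]$ yields the construction of Barber and Candès (2015) and Huang and Janson (2020).

We use a noisy Gram matrix. In contrast to a plug-in estimate, it includes the seeds $\Xi$, so that (2) cancels most of their sampling fluctuation. Let $\phi(t)=-\log(1-t^2)$ for $|t|\le1/2$, extended to a $C^2$ function with constant second derivative outside this interval. Then $\phi$ is even and $2\le\phi''\le5$.

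**Algorithm 1** (Private conditional knockoffs)

*Input:* $\mathbf X$, held-out rows $\mathbf R$ with $N\in\{0,n\}$, and $\theta>0$.

1. Append $p$ independent standard Gaussian columns to $\mathbf X$ and to $\mathbf R$, obtaining $\mathbf V=[\mathbf X,\Xi]$ and $\mathbf V'$.
2. Compute $G$ as $\mathbf V^T\mathbf V/n$, first shrinking the rows to squared norm at most $12\bar p$ and afterwards clipping the eigenvalues to $[1/4,4]$. Compute $G'$ from $\mathbf V'$ in the same way if $N=n$, and set $G'=G$ if $N=0$.
3. Draw a symmetric matrix $Z$ with density proportional to $e^{-\theta\operatorname{tr}\phi(Z)}$, conditioned on
$$\widehat G:=\tfrac13\big(2G+G'+G'^{1/2}ZG'^{1/2}\big)\in\mathcal D:=\{K:I/5\preceq K\preceq5I\}.$$

*Output:* $[\mathbf X,\widetilde{\mathbf X}]=\mathbf VA(\widehat G)$, using the unshrunk $\mathbf V$.

Combining a private summary with row-wise computation is the billboard method of Hsu et al. (2014). Related matrix noise appears in Sheffet (2019) and Alabi et al. (2023), and Barber and Janson (2022) condition on perturbed statistics for a different purpose.

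**Theorem 3.** *There is an absolute constant $c_0>0$ such that Algorithm 1 is jointly $\mu$-GDP whenever $\theta\le c_0(n\mu/\bar p)^2$.*

### 4.1 Finite-Sample FDR Control

Let $C_0$ be a sufficiently large absolute constant. Theorem 3 applies in both cases below.

**Condition 1.** We have $0<\mu\le1$, $n\ge3$, and one of the following:

- (a) $N=0$, $n\ge C_0\bar p^3\log n/\mu^2$ and $\theta=c_0(n\mu/\bar p)^2$;
- (b) $N=n$ is even, $n\ge C_0\bar p^2/\mu^2$ and $\theta=(n-4p-2)/4$.

**Theorem 4.** *For every $\Sigma\in\mathcal M$, every law of $Y$ given $X$ and every knockoff statistic, the filter applied to the output of Algorithm 1 satisfies*
$$\mathrm{FDR}\le q\Big(1+C\sqrt{\frac{\bar p^3\log n}{n\mu^2}}\Big)+\frac Cn\quad\text{under Condition 1(a)},$$
$$\mathrm{FDR}\le q+\frac Cn\quad\text{under Condition 1(b)}.$$

The errors involve no unknown quantities, so a slightly smaller nominal level gives exact control once $n$ is large compared with $1/q$. In particular, the theorem extends the finite-sample guarantee for mirror peeling to unknown $\Sigma$.

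In case (b), the privacy noise imitates the Gram matrix of additional genuine records, and the output is close in total variation to exact knockoffs. In case (a), we compute the density of an idealized output and show that a single swap barely changes it.

### 4.2 Comparison with Oracle Knockoffs

**Proposition 5.** *Under Condition 1, for every $\Sigma\in\mathcal M$, with probability at least $1-C/n$,*
$$n^{-1/2}\|\widetilde{\mathbf X}-\widetilde{\mathbf X}^*\|\le C\sqrt{\bar p/n},$$
*where $\widetilde{\mathbf X}^*$ uses the same seeds. If also $\log n\le c_1p$ for a small absolute constant $c_1$, then $\mathbb P_\Sigma(\mathcal N_{1/2})\ge1-C/n$.*

Algorithm 1 therefore belongs to the class of samplers to which Theorem 2 applies. Together, Theorems 2–4 give the thresholds stated in the introduction.

## 5 Discussions

Without privacy, an unknown Gaussian covariance costs the knockoff method $O(p)$ records. Under joint privacy, the cost of a guarantee for every statistic is cubic in $p$, or quadratic with an even split.

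The statistic in Theorem 2 is adversarial and is chosen together with $\Sigma$. The theorem does not contradict asymptotic results for particular statistics, including those of Cai, Fan and Gao. It also does not cover procedures that protect only the selected set, or that build nontrivial knockoffs for only a few screened features. These are the natural options below the thresholds.

Two questions remain open here: whether the factor $\log n$ in Condition 1(a) is needed, and whether the bound on $N$ in (1) is sharp for unequal splits.

# Supplement

For a set $T$ of $k$ rows, put $M_T=\sum_{i\in T}(x_ix_i^T-\Sigma)$, and let $M_R$ be this sum over the held-out rows. For $\Sigma\in\mathcal M$ and $u\ge0$, with probability at least $1-2e^{-u}$,
$$\|M_T\|\le C\big\{\sqrt{k(p+u)}+p+u\big\}\tag{4}$$
(Vershynin, 2018, Theorem 4.6.1). In particular, $(\mathbb E\|M_T\|^3)^{1/3}\le C\sqrt{kp}$ when $k\ge p$.

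## A Proof of Theorems and Propositions

### A.1 Proof of Proposition 1

The law of $\mathbf U$ under $\Sigma$ has density proportional to $\exp\{-\langle\Omega-I,\mathbf X^T\mathbf X\rangle/2\}$ with respect to its law under $I$. Both laws are invariant under swap $j$, so this density is almost surely invariant too. Choose finitely many $\Omega$ for which the matrices $\Omega-I$ span the symmetric matrices. It follows that the swap preserves $\mathbf X^T\mathbf X$ almost surely.

Hence, for each $i$,
$$v:=\sum_{l\ne i}(\tilde x_{lj}-x_{lj})x_{l,-j}=-(\tilde x_{ij}-x_{ij})x_{i,-j}.$$
If $\tilde x_{ij}\ne x_{ij}$, then $v$ is a nonzero multiple of $x_{i,-j}\in\mathbb R^{p-1}$.

Suppose the sampler is run with an independent copy in place of $x_i$. Then $v$ is independent of $x_i$, and this event has probability zero because $p-1\ge2$. For each value of the data and the copy, joint GDP makes the two laws of $(\tilde x_l)_{l\ne i}$ mutually absolutely continuous. The event therefore has probability zero in the original run. ∎

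### A.2 Proof of Theorem 2

The next two lemmas, proved in Section B, hold for any fixed $\Sigma\in\mathcal M$ and any jointly $\mu$-GDP sampler with $\mu\le1$.

**Lemma 1.** *Let $T$ be a fixed set of $k$ rows of $\mathbf X$, or the set of all $k=N$ held-out rows. Let $O_T=(x_i,\tilde x_i)_{i\in[n]\setminus T}$. Suppose that a symmetric matrix $\Theta$ with $\|\Theta\|_F\le1$ is a function of $O_T$ and of a random variable taking at most $2^{p+1}$ values. Then*
$$\mathbb E\langle\Theta,M_T\rangle\le C(k\mu+\sqrt{kp}+p).$$

**Lemma 2.** *Let $1/p\le\alpha\le1$, and let $k$ be an integer with $p\le k\le\min(n/2,\alpha p^2/\mu^2)$. Let $J\subset[p]$ be random, with arbitrary dependence on the data. Write $x_i'$ for the rows of $\mathbf X^J$, and put $\delta_i=x_i'x_i'^T-x_ix_i^T$ and $\Delta=\sum_i\delta_i$. If $\max_i\|\delta_i\|_F\le24p$ and $\|\Delta\|_*\le\alpha p^{3/2}\sqrt k$ almost surely, then*
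$$\mathbb E\sum_{i=1}^n\big(\|x_i\|^4-\langle x_i,x_i'\rangle^2\big)\le C\alpha^{1/8}np^2.$$

We choose $\alpha\le1/2$ small in terms of $(q,\kappa,\eta)$, and then $c$ small in terms of $(\alpha,q,\eta)$. Put $n_*=\min(n,p^2/\mu^2)$ and $k=\lfloor\alpha n_*\rfloor$. Condition (1) gives $p\ge1/c$ and $n_*\ge p/c$. Thus $k\ge\alpha n_*/2\ge p$, and $\alpha,k$ meet the requirements of Lemma 2. Condition (1) also gives
$$np\le cp^2n_*,\qquad N^2\mu^2\le c^2p^2n_*,\qquad\sqrt{np}/\mu\le\sqrt c\,n_*.\tag{5}$$

**Step 1: the prior and the statistic.** Let $\pi$ be the probability density proportional to $\exp(-n\|\Omega-I\|_F^2/2)$ on symmetric matrices. For an absolute constant $C_1$, the set $\mathcal O=\{\|\Omega-I\|\le C_1\sqrt{p/n}\}$ has mass at least $1/2$. Draw $\Omega$ from $\pi$ conditioned on $\mathcal O$. For small $c$, we have $\Sigma\in\mathcal M$ and $\|\Sigma-I\|\le C\sqrt{p/n}$.

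Define
$$\tau=\operatorname{tr}\Sigma,\qquad\Upsilon=n\Sigma-2n(\Omega-I),\qquad E=\mathbf X^T\mathbf X-\Upsilon.$$
By (4), there is an absolute $C_2\ge1$ such that $r=C_2\sqrt{np}$ satisfies $\mathbb P(\|E\|>r/4)\le2e^{-p}$. For symmetric $K$, and for $\mathbf X'\in\mathbb R^{n\times p}$ with rows $x_i'$, let
$$h(K)=\max_{\Theta=\Theta^T,\ \|\Theta\|\le r}\Big\{\langle\Theta,K\rangle-\tfrac12\|\Theta\|_F^2\Big\},\qquad b(\mathbf X')=\sum_i\big|\|x_i'\|^2/\tau-1\big|.$$
After shrinking the rows of $\mathbf X'$ to squared norm at most $10\tau$, assign it the score
$$s(\mathbf X')=\frac{h(\mathbf X'^T\mathbf X'-\Upsilon)}{r\tau}+\big(b(\mathbf X')-\alpha n\big)_+.$$
Draw $\widehat J\subset[p]$ with probability proportional to $\exp\{-\mu s(\mathbf X^J)/120\}$. Set $W_j=-1$ for $j\in\widehat J$ and $W_j=1$ otherwise.

Swapping feature $j$ relabels $J$ as $J\triangle\{j\}$, so $W$ is a knockoff statistic for each fixed $\Omega$. The function $h$ is $r$-Lipschitz in nuclear norm. Changing one row of $\mathbf U$ therefore changes each score by at most $20+9$. By the exponential mechanism (McSherry and Talwar, 2007), $W$ is $(\mu/2)$-differentially private, and hence $\mu$-GDP. A union bound shows that, except with probability $(2/e)^p$,
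$$s(\mathbf X^{\widehat J})\le s(\mathbf X)+120p/\mu.\tag{6}$$

**Step 2: no swap is well aligned with $-E$.** Let $\Delta^J=(\mathbf X^J)^T\mathbf X^J-\mathbf X^T\mathbf X$. Write $\Delta^J=\Delta_1^J+\Delta_2^J$, where $\Delta_1^J$ is obtained by clipping the eigenvalues to $[-r/2,r/2]$. Put $\Theta_J=\Delta_1^J/\|\Delta_1^J\|_F$, with $0/0=0$. For fixed $J$, this is a function of $\mathbf U$ that does not involve $\Omega$.

Let $m=n+N$, and let $\ell_\Omega$ be the density of $(\mathbf X,\mathbf R)$. For $\Omega\in\mathcal O$ and symmetric $\Theta$ with $\|\Theta\|_F\le1/4$, we have $\log\det(I+\Sigma\Theta)\ge\langle\Sigma,\Theta\rangle-4\|\Theta\|_F^2$. Consequently,
$$\log\frac{\pi(\Omega+\Theta)\ell_{\Omega+\Theta}}{\pi(\Omega)\ell_\Omega}\ge-\tfrac12\langle E+M_R,\Theta\rangle-3m\|\Theta\|_F^2.$$
Take $\Theta=\sqrt{p/m}\,\Theta_J$. The ratio on the left has expectation at most $1/\pi(\mathcal O)\le2$. To see this, fix $(\mathbf X,\mathbf R,\widetilde{\mathbf X})$, integrate over $\Omega$ first, and translate by $\Theta$. This is legitimate because the sampler's kernel does not depend on $\Omega$.

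Markov's inequality and a union bound now give, except with probability $2(2/e)^p$,
$$\langle E+M_R,\Theta_J\rangle\ge-8\sqrt{mp}\quad\text{for all }J.$$
Apply Lemma 1, conditionally on $\Omega$, to $\Theta_{\widehat J}$ multiplied by the sign of $\langle M_R,\Theta_{\widehat J}\rangle$. This gives $\mathbb E|\langle M_R,\Theta_{\widehat J}\rangle|\le C(N\mu+\sqrt{Np}+p)$. Moreover, $Np\le N^2\mu^2+p^2/\mu^2\le N^2\mu^2+np$. Hence, except with probability $\eta/4+2(2/e)^p$,
$$\langle E,\Theta_{\widehat J}\rangle\ge-t,\qquad t=C\eta^{-1}(np+N^2\mu^2)^{1/2}.\tag{7}$$

**Step 3: the chosen swap nearly preserves the Gram matrix.** Let $\mathcal G$ be the event that $\mathcal N_\kappa$, (6) and (7) hold, together with
$$\|E\|\le r/4,\qquad\max_i\|x_i\|^2\le2\tau,\qquad b(\mathbf X)\le\alpha n.$$
The last two conditions fail with probabilities at most $ne^{-p/C}$ and $C/(\alpha\sqrt p)$. For small $c$, therefore,
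$$\mathbb P(\mathcal G)\ge\mathbb P(\mathcal N_\kappa)-\eta/2.\tag{8}$$

Work on $\mathcal G$, write $\mathbf X'=\mathbf X^{\widehat J}$, and drop the superscript from $\Delta$. Since $\|x_i'-x_i\|^2\le3\tau$, we have $\|x_i'\|^2\le(\sqrt2+\sqrt3)^2\tau<10\tau$. No row is shrunk in (6).

We have $h(E)=\|E\|_F^2/2$ and $\langle\Delta_1,\Delta_2\rangle=r\|\Delta_2\|_*/2$. Substituting $\Theta=E+\Delta_1$ in the definition of $h(E+\Delta)$ gives
$$\begin{aligned}h(E+\Delta)-h(E)&\ge\langle E,\Delta\rangle+\tfrac12\|\Delta_1\|_F^2+\tfrac r2\|\Delta_2\|_*\\&\ge\tfrac14\|\Delta_1\|_F^2+\tfrac r4\|\Delta_2\|_*-t^2.\end{aligned}$$
The second line uses (7) and $\|E\|\le r/4$. Combining this with (6) and (5), for small $c$,
$$\|\Delta_1\|_F^2+r\|\Delta_2\|_*+4r\tau\big(b(\mathbf X')-\alpha n\big)_+\le4t^2+\frac{480r\tau p}{\mu}\le\frac{\alpha^2p^2k}{4}.$$
Now use $\|\Delta_1\|_*\le\sqrt p\|\Delta_1\|_F$, $r\ge\sqrt{kp}$ and $\tau\ge p/2$. On $\mathcal G$ we obtain
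$$\|\Delta\|_*\le\alpha p^{3/2}\sqrt k,\qquad b(\mathbf X')\le2\alpha n.\tag{9}$$

**Step 4: the chosen swap is small.** On $\mathcal G$, put $a=\|x_i\|^2/\tau\le2$, $a'=\|x_i'\|^2/\tau\le10$ and $u=\|x_i'-x_i\|^2/\tau\le3$. Since $1-(1-u/2)^2\ge u/4$ on $[0,3]$,
$$\frac{\|x_i\|^4-\langle x_i,x_i'\rangle^2}{\tau^2}=a^2-\Big(\frac{a+a'-u}{2}\Big)^2\ge\frac u4-C\big(|a-1|+|a'-1|\big).$$
Sum over $i$. By (9) and $\|\mathbf X'-\mathbf X\|_F^2\ge\kappa n|\widehat J|$,
$$\sum_i\big(\|x_i\|^4-\langle x_i,x_i'\rangle^2\big)\ge\frac{\kappa np|\widehat J|}{8}-C\alpha np^2.$$
Apply Lemma 2 conditionally on $\Omega$, with $J=\widehat J$ on $\mathcal G$ and $J=\emptyset$ otherwise. Its hypotheses hold by (9) and $\|\delta_i\|_F\le12\tau\le24p$, and its summands vanish off $\mathcal G$. We conclude that
$$\mathbb E\big[|\widehat J|\,1_{\mathcal G}\big]\le C\alpha^{1/8}p/\kappa.$$
For small $\alpha$, Markov's inequality gives $\mathbb P(\mathcal G,\ |\widehat J|>qp/4)\le\eta/2$.

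If $|\widehat J|\le qp/4$ and $p\ge4/q$, then $1+|\widehat J|\le q(p-|\widehat J|)$. The filter then selects a nonempty set, and all its selections are false. By (8), the prior average of $\mathrm{FDR}-\mathbb P_\Sigma(\mathcal N_\kappa)$ is at least $-\eta$. Some $\Omega\in\mathcal O$ attains this bound. ∎

### A.3 Proof of Theorem 3

Fix the appended Gaussian columns. Eigenvalue clipping is a Frobenius projection onto a convex set, so changing one record moves $G$ and $G'$ by at most $24\bar p/n$ in Frobenius norm. The matrix $\widehat G$ has density proportional to $e^{-F}$ on $\mathcal D$, where
$$F(K)=\theta\operatorname{tr}\phi(Z_K),\qquad Z_K=G'^{-1/2}(3K-2G)G'^{-1/2}-I.$$
The function $\operatorname{tr}\phi$ is $2$-strongly convex, and $K\mapsto Z_K$ multiplies Frobenius distances by at least $3/4$. Thus $F$ is $\theta$-strongly convex.

Its gradient is $3\theta G'^{-1/2}\phi'(Z_K)G'^{-1/2}$. For $K\in\mathcal D$, each matrix factor has bounded operator norm and is $C$-Lipschitz in $(G,G')$ in Frobenius norm. Here we use that a Lipschitz scalar function acts on symmetric matrices with the same Frobenius Lipschitz constant.

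The potentials of neighboring datasets therefore differ by a $C\theta\bar p/n$-Lipschitz function. By Fact 1, $\widehat G$ is $(C\sqrt\theta\,\bar p/n)$-GDP, which is $\mu$-GDP for small $c_0$. Each $\tilde x_l$ is a function of $x_l$, its seed and $\widehat G$. Post-processing and mixing over the seeds give joint privacy. ∎

### A.4 Proof of Theorem 4

Define the *ideal sampler* by omitting the shrinking and clipping in Step 2 of Algorithm 1, and replacing the law of $Z$ in Step 3. Its $Z$ is independent of the data, with density proportional to $\det(I-Z^2)^\theta$ on $\{\|Z\|<1\}$. The resulting $\widehat G$ is positive definite almost surely.

**Lemma 3.** *The map $A$ is bounded and Lipschitz in operator norm on $\mathcal D$, with absolute constants. Under Condition 1 and for $\Sigma\in\mathcal M$, the ideal sampler satisfies $\mathbb P(|\langle\Theta,Z\rangle|>u)\le2e^{-\theta u^2}$ for every fixed $\Theta$ with $\|\Theta\|_F\le1$. It can be coupled with Algorithm 1 so that, with probability at least $1-C/n$, the outputs agree, the rows of $\mathbf V$ have squared norm at most $12\bar p$, and*
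$$\|Z\|\le C\sqrt{\bar p/\theta},\qquad\|G-\Sigma^+\|+\|\widehat G-\Sigma^+\|\le C\sqrt{\bar p/n}.\tag{10}$$

It suffices to prove the theorem for the ideal sampler.

**Case (b).** Let $Q_1,Q_2$ be independent Wishart matrices with scale $\Sigma^+$ and $n/2$ degrees of freedom. The standard matrix beta change of variables shows that
$$B=(Q_1+Q_2)^{-1/2}Q_1(Q_1+Q_2)^{-1/2}$$
is independent of $Q_1+Q_2$. Its density is proportional to $\{\det B\det(I-B)\}^{(n/2-2p-1)/2}$. By the choice of $\theta$, this is the law of $(I+Z)/2$. Hence $nG'^{1/2}(I+Z)G'^{1/2}/2$ has the law of $Q_1$ and is independent of $\mathbf V$.

We may therefore represent $\widehat G$ as $\mathbf V_+^T\mathbf V_+/m$, where $m=3n/2$ and $\mathbf V_+$ consists of $\mathbf V$ and $n/2$ further independent $N(0,\Sigma^+)$ rows. Then $\mathbf U$ consists of the first $n$ rows of $\mathbf U_+=\mathbf V_+A(\widehat G)$.

Given $\widehat G$, the law of $\mathbf U_+$ is invariant under left multiplication by orthogonal matrices. By (3), it is the unique such law on $\{U:U^TU=m\Gamma(\widehat G_{11})\}$. The matrix $\mathbf U_+\Pi_j$ has the same invariance and lies in the same set, so $\mathbf U\Pi_j\overset d=\mathbf U$.

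For null $j$, the law of $\mathbf y$ given $\mathbf U$ depends only on $\mathbf X_{-j}$. Fact 2 thus applies with $\epsilon=0$ and $\Lambda_j=0$.

**Case (a), the output density.** Given $\mathbf V$, the matrix $\widehat G=G^{1/2}(I+Z/3)G^{1/2}$ has density
$$\det(\widehat G)^{-(2p+1)/2}\psi(\widehat G,G),$$
where $\psi$ depends only on the eigenvalues of $G^{-1}\widehat G$. It is unchanged when both arguments undergo the same congruence. By (3), it equals $\psi(\Gamma(S),\mathbf U^T\mathbf U/n)$, where $S=\widehat G_{11}$.

Use the coordinates $S$, $B=S^{-1}\widehat G_{12}$ and $Q=\widehat G_{22\cdot1}$. Then $d\widehat G=\det(S)^p\,dS\,dB\,dQ$ and $\det\widehat G=\det S\det Q$. With $\lambda=\lambda_{\min}(S)$, equation (2) reads
$$\Xi=\mathbf XB+\Xi_0Q^{1/2},\qquad\Xi_0=\{\widetilde{\mathbf X}-\mathbf X(I-\lambda S^{-1})\}(2\lambda I-\lambda^2S^{-1})^{-1/2}.$$
Change variables from $\Xi$ to $\widetilde{\mathbf X}$. Up to a factor depending only on $S$ and $\Sigma$, the joint density of $(\mathbf U,S,B,Q)$ is
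$$e^{-\langle\Omega,\mathbf X^T\mathbf X\rangle/2}\,e^{-\|\mathbf XB+\Xi_0Q^{1/2}\|_F^2/2}\det(Q)^{(n-2p-1)/2}\,\psi(\Gamma(S),\mathbf U^T\mathbf U/n).$$

Let $P$ project onto the orthogonal complement of the columns of $\mathbf X$. The Gaussian integral over $B$, followed by the Wishart integral over $Q$, turns the two middle factors into a constant times
$$\det(\mathbf X^T\mathbf X)^{-p/2}\det(\Xi_0^TP\Xi_0)^{-(n-p)/2}.$$
Up to a function of $S$, $\det(\Xi_0^TP\Xi_0)$ equals $\det(\widetilde{\mathbf X}^TP\widetilde{\mathbf X})=\det(\mathbf U^T\mathbf U)/\det(\mathbf X^T\mathbf X)$.

Both $\det(\mathbf U^T\mathbf U)$ and $\psi(\Gamma(S),\mathbf U^T\mathbf U/n)$ are swap invariant. Integrating over $S$ shows that $\mathbf U$ has density
$$f(\mathbf U)=w(\mathbf X)g(\mathbf U),\qquad w(\mathbf X)=\det(\mathbf X^T\mathbf X)^{(n-2p)/2}e^{-\langle\Omega,\mathbf X^T\mathbf X\rangle/2},\tag{11}$$
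where $g(\mathbf U\Pi_j)=g(\mathbf U)$ for all $j$.

Let $\Lambda_j=\log\{w(\mathbf X)/w(\mathbf X^{\{j\}})\}$. On $\{\Lambda_j\le\epsilon\}$ we have $f(\mathbf U)\le e^\epsilon f(\mathbf U\Pi_j)$. For null $j$, the swap preserves the conditional law of $\mathbf y$ and negates $W_j$. Changing variables to $\mathbf U\Pi_j$ therefore gives
$$\mathbb P(W_j>0,\Lambda_j\le\epsilon,\mathcal A)\le e^\epsilon\,\mathbb P(W_j<0,\mathcal A)$$
for every event $\mathcal A$ determined by $(|W_j|,W_{-j})$. This is the hypothesis of Fact 2.

**Case (a), the size of $\Lambda_j$.** Define $\mathcal L_j(K)=(\Pi_jK\Pi_j-K)_{11}$. This matrix is supported on row and column $j$, so $\|\mathcal L_j(K)\|_*\le4\|K\|$. Also $\mathcal L_j(\Gamma(S))=0$. Swap $j$ thus changes $G_{11}=\mathbf X^T\mathbf X/n$ by
$$D_j=\mathcal L_j\big(\mathbf U^T\mathbf U/n-\Gamma(S)\big)=-\tfrac13\mathcal L_j\big(A(\widehat G)^TG^{1/2}ZG^{1/2}A(\widehat G)\big).$$
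Let $D_j^0$ be the last expression with $A(G)$ in place of $A(\widehat G)$. Given $\mathbf V$, it is linear in $Z$. On the event (10), Lemma 3 gives $\|D_j\|_*\le C\|Z\|$ and $\|D_j-D_j^0\|_*\le C\|Z\|^2$.

Put $\Psi=\Omega-(1-2p/n)G_{11}^{-1}$, so that $\|\Psi\|\le C\sqrt{\bar p/n}$ on this event. A second-order bound for the log determinant yields
$$\Lambda_j=\frac n2\langle\Omega,D_j\rangle-\frac{n-2p}{2}\log\det(I+G_{11}^{-1}D_j)\le\frac n2\langle\Psi,D_j^0\rangle+Cn\|Z\|^2.$$
Condition on any $\mathbf V$ for which $G$ satisfies (10). The linear functional $Z\mapsto\langle\Psi,D_j^0\rangle$ has norm at most $C\sqrt{\bar p/n}$ with respect to the Frobenius norm. Lemma 3 and a union bound over $j$ show that, with probability at least $1-C/n$,
$$\max_j\Lambda_j\le C\sqrt{\frac{n\bar p\log n}{\theta}}+\frac{Cn\bar p}{\theta}\le C\sqrt{\frac{\bar p^3\log n}{n\mu^2}}.$$
The last square root is at most one, so Fact 2 gives the stated bound. ∎

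### A.5 Proof of Proposition 5

On the event in Lemma 3, $\|A(\widehat G)-A(\Sigma^+)\|\le C\sqrt{\bar p/n}$ and $\|\mathbf V\|\le C\sqrt n$. This proves the first claim. It also gives $\max_i\|\tilde x_i-\tilde x_i^*\|\le C\bar p/\sqrt n\le C$.

The entries of $\widetilde{\mathbf X}^*-\mathbf X$ are i.i.d. $N(0,2\lambda_{\min}(\Sigma))$. Except with probability $pe^{-n/C}+ne^{-p/C}$, every column has squared norm at least $3n/4$ and every row has squared norm at most $2.5\operatorname{tr}\Sigma$. For large $C_0$ and small $c_1$, this exceptional probability is at most $C/n$, and the triangle inequality gives $\mathcal N_{1/2}$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

We use the information bound on bias of Russo and Zou (2016). Fix a row in $T$ and condition on all other rows of $(\mathbf X,\mathbf R)$. Joint privacy and convexity of the Kullback–Leibler divergence bound the conditional mutual information between that row and $O_T$ by $\mu^2/2$.

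The rows are independent, so the chain rule bounds the mutual information between all rows in $T$ and $O_T$ by $k\mu^2/2$. Their mutual information with $\Theta$ is consequently at most $\mathcal I=k\mu^2/2+(p+1)\log2$.

For deterministic $\Theta$, the variable $\langle\Theta,x_ix_i^T-\Sigma\rangle$ has the form $\sum_la_l(z_l^2-1)$, with independent standard normal $z_l$ and $\sum_la_l^2\le4$. Its log moment generating function is at most $8u^2$ for $0<u\le1/8$. The Donsker–Varadhan inequality gives
$$u\,\mathbb E\langle\Theta,M_T\rangle\le\mathcal I+8ku^2.$$
Optimizing over $u$ yields $C(\sqrt{k\mathcal I}+\mathcal I)$, which implies the claim because $\mu\le1$. ∎

### B.2 Proof of Lemma 2

For fixed $T\subset[n]$ of size $k$, let $\overline M_T=\mathbb E[M_T\mid O_T,J]$. Lemma 1 with $\Theta=\overline M_T/\|\overline M_T\|_F$ gives
$$\mathbb E\|\overline M_T\|_F\le C(k\mu+\sqrt{kp})\le C\sqrt\alpha\,p\sqrt k.$$
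By Jensen's inequality and (4), $\mathbb E\|\overline M_T\|\le C\sqrt{kp}$ and $\mathbb E\|\overline M_T\|_F^3\le C(p\sqrt k)^3$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|\overline M_T\|_F^2\le C\alpha^{1/4}p^2k.\tag{12}$$

Now choose $T$ uniformly among the sets of size $k$, independently of everything else. Put $\Delta_T=\sum_{i\in T}\delta_i$. The variance formula for sampling without replacement gives
$$\mathbb E\big\|\Delta_T-\tfrac kn\Delta\big\|_F^2\le\frac kn\sum_i\mathbb E\|\delta_i\|_F^2\le Ckp^2.$$
For each $T$, the matrix $\Delta-\Delta_T$ is a function of $(O_T,J)$. Using (12) and the bound on $\|\Delta\|_*$, we obtain
$$\begin{aligned}\mathbb E\langle\Delta-\Delta_T,M_T\rangle&=\big(1-\tfrac kn\big)\mathbb E\langle\Delta,\overline M_T\rangle-\mathbb E\big\langle\Delta_T-\tfrac kn\Delta,\overline M_T\big\rangle\\&\le C\alpha p^2k+C\alpha^{1/8}p^2k.\end{aligned}\tag{13}$$

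We can also evaluate the left side by averaging over $T$ first. For $i\ne l$, the probability that $i\in T$ and $l\notin T$ is $\beta=k(n-k)/\{n(n-1)\}\ge k/(2n)$. Hence
$$\beta^{-1}\mathbb E\langle\Delta-\Delta_T,M_T\rangle=\mathbb E\langle\Delta,M_{[n]}+\Sigma\rangle+\mathbb E\sum_i\big(\|x_i\|^4-\langle x_i,x_i'\rangle^2\big).$$
The first term on the right has absolute value at most $C\alpha p^{3/2}\sqrt k\sqrt{np}\le C\alpha np^2$. Combining this with (13) proves the lemma. ∎

### B.3 Proof of Lemma 3

For $K\in\mathcal D$, the matrices $K_{11}$, $K_{22\cdot1}$ and $2\lambda I-\lambda^2K_{11}^{-1}$ have spectra in $[1/5,10]$. Inversion and the square root are Lipschitz in operator norm on such matrices, as is $\lambda_{\min}$. Formula (2) now gives the claim about $A$.

Consider the ideal law of $Z$ and the unconditioned law proportional to $e^{-\theta\operatorname{tr}\phi(Z)}$. Both are even and $2\theta$-strongly log-concave. Gaussian concentration for strongly log-concave laws gives the stated tail bound for both. A $1/4$-net of the sphere then gives $\|Z\|\le C\sqrt{\bar p/\theta}$ with probability at least $1-1/n$. Condition 1 ensures $\theta\ge n/8$, so this bound is at most $C\sqrt{\bar p/n}\le1/2$.

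The chi-squared bound $\mathbb P(\chi_d^2>2d+3u)\le e^{-u}$, with $u=2\log n$, shows that no row is shrunk except with probability $2/n$. By (4), with probability at least $1-C/n$, the sample Gram matrices are within $C\sqrt{\bar p/n}\le1/4$ of $\Sigma^+$. No eigenvalue is then clipped, and (10) follows.

For such data, $\|Z\|\le1/2$ implies $\widehat G\in\mathcal D$. The conditioning in Algorithm 1 can therefore only increase the probability of $\{\|Z\|\le1/2\}$. The actual and ideal laws of $Z$ both give this event probability at least $1-1/n$, and their densities are proportional on it. Their total variation distance is at most $2/n$, which provides the coupling. ∎
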